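# The Price of Weak Temporal Coupling in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds for finite-horizon Markov decision processes (MDPs) with exogenous uncertainty are often computed by optimizing basis function weights. Pathwise optimization (PO) couples all stages. The weakly time-coupled approximation (WTCA) of Soheili, Nadarajah, and Yang couples only neighboring stages and gives a looser bound. We determine how much tightness must be lost when the objective is a sum of convex terms, each involving the Bellman deviations of at most $k$ stages. For an effective horizon $H$ that is large relative to $k$, the smallest worst-case loss against PO has order $H/k$ if endogenous transitions are reversible, $H/\sqrt{k}$ if they are irreversible, and $H/k^{1/3}$ if both kinds are present. Apart from a degenerate case with no loss, this classifies all finite aperiodic endogenous systems. Storage, Bermudan options, and merchant ethanol production illustrate the three cases. A new approximation based on sampled time windows attains each rate and is never looser than WTCA. For optimal stopping, the best possible amplification of basis approximation error has order $H/\sqrt{k}$, so the $\sqrt H$ guarantee of PO requires $k$ to be proportional to the horizon.

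## 1. Introduction

Many problems in operations and finance combine a small controlled state with a large uncontrolled one. The controlled, or endogenous, state may be an inventory level, an exercise status, or the operating mode of a plant. The exogenous state may be a vector of prices. Exact dynamic programming is usually out of reach, so policies are assessed against upper bounds on the optimal value.

Approximate linear programming (ALP; de Farias and Van Roy 2003) and PO (Desai et al. 2012) obtain such bounds by convex optimization over basis function weights. Soheili et al. (2026) compare formulations by their *temporal coupling*, the number of stages that appear together in one term of the objective. They introduce WTCA, whose coupling does not grow with the horizon, and prove that its bound lies between those of PO and ALP.

That ordering does not say how much is lost by weakening the coupling, or whether another weakly coupled formulation could lose less. We ask: *if each term may involve $k$ stages, how close to the PO bound can a formulation come, and which stages should it couple?* The answer depends on the endogenous transitions, and there are three possibilities.

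| Transitions | Example | Optimal loss | Stages to couple |
|---|---|---|---|
| Reversible | Storage | $H/k$ | One window of $k$ stages |
| Irreversible | Bermudan option | $H/k^{1/2}$ | $k$ scattered stages |
| Mixed | Ethanol plant | $H/k^{1/3}$ | $k^{2/3}$ scattered windows of $k^{1/3}$ stages |

We make three contributions.

- **Sampled-Window Approximation (SWA).** We construct convex upper bounds between PO and WTCA that attain the rates in the table. Their loss per stage tends to zero as $k$ grows, uniformly over horizons $H\ge k$.

- **Matching Lower Bounds.** No formulation built from convex functions of $k$ stages of Bellman deviations improves on these rates. In the irreversible and mixed cases, coupling $k$ *consecutive* stages leaves a loss of order $H$. Widening the window of WTCA therefore does not improve its worst-case order.

- **Model Selection.** For irreversible problems, we obtain matching bounds on the optimality gap in terms of the approximation error of the basis. We also show that SWA can be solved to a fixed accuracy per stage with horizon-independent iteration count and subproblem size.

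These results relate to three streams of research.

The first develops dual bounds (Rogers 2002, Haugh and Kogan 2004, Brown et al. 2010). Square-root dependence on the horizon for martingale bounds in optimal stopping is due to Chen and Glasserman (2007) and Desai et al. (2012). The closest work is Soheili et al. (2026), from which we take the model and the notion of temporal coupling. To our knowledge, the tradeoff between coupling and tightness has not been quantified before.

The second approximates a large optimization problem by small pieces. Meilijson and Nádas (1979) and Doan et al. (2015) bound expected maxima using low-order marginals, and Dey et al. (2015) study approximation by sparse inequalities. SWA is valid by Jensen's inequality, as are the bounds of Mak et al. (1999) and Wainwright et al. (2005). Levy et al. (2020) determine the bias of a particular minibatch surrogate in robust optimization. Our lower bounds apply to all convex formulations of a given width.

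The third concerns local algorithms. Sampling windows and repairing paths inside strongly connected components are ideas from the testing of regular languages (Alon et al. 2001). Bathie et al. (2025) prove a trichotomy for that problem, with different classes and rates. Lower bounds from pairs of distributions with *equal* $k$-wise marginals are standard (Bogdanov et al. 2016). We compare marginals in the convex order instead, and this is the source of the exponents $1/2$ and $1/3$.

Section 2 describes the model. Section 3 proves the classification, §4 draws its implications, and §5 concludes. The Electronic Companion contains the proofs.

## 2. Finite-Horizon Markov Decision Processes

The stages are $t=0,\dots,T-1$, the discount factor is $\gamma\in(0,1]$, and the effective horizon is $H:=\sum_{t<T}\gamma^t$. The state is $s_t=(x_t,w_t)$, with $s_0$ fixed. The exogenous state $w_t$ is a Markov process that actions do not affect. Action $a$ earns $r_t(x_t,w_t,a)$ and moves the endogenous state to $h(x_t,a)$. We write $V_t^*$ for the optimal value functions and $V^*:=V_0^*(s_0)$.

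The *endogenous graph* $G$ has the $n$ endogenous states as vertices. It has one edge $e=(x,a)$ from $x$ to $h(x,a)$ for each feasible action. A *path* is a walk $(e_0,\dots,e_{T-1})$ that starts at $x_0$. A *class* is a strongly connected component. A class is *recurrent* if it contains a cycle, possibly a loop. It may be possible to leave a recurrent class.

**Assumption 1.** The graph $G$ is finite and is the same at every stage. Every state is reachable from $x_0$ and has an outgoing edge. Every recurrent class is aperiodic.

We maintain Assumption 1 throughout. Aperiodicity holds whenever each recurrent class has a state at which the decision maker can remain.

**Definition 1 (Graph Types).** The graph $G$ is

- *reversible*, with exponent $\alpha=1$, if it has one recurrent class and this class has at least two states;
- *irreversible*, with $\alpha=1/2$, if it has at least two recurrent classes and each is a single state;
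- *mixed*, with $\alpha=1/3$, if it has at least two recurrent classes and some class has at least two states.

In the remaining case, $G$ has only one recurrent state, and we call it *degenerate*.

An *instance* on $(G,T,\gamma)$ consists of an exogenous process, square-integrable rewards, square-integrable basis vectors $\phi_t(x,w_t)\in\mathbb R^B$, and a closed convex set $\Omega\ni0$ of weights. Let $\hat V_{t,\beta}=\beta_t^\top\phi_t$ and $\hat V_{T,\beta}=0$. The Bellman deviations are

$$
\delta_t^\beta(x,a):=r_t(x,w_t,a)+\gamma\,\mathbb E\big[\hat V_{t+1,\beta}(h(x,a),w_{t+1})\mid w_t\big]-\hat V_{t,\beta}(x,w_t).
$$

A *table* $d$ assigns a number $d_t(e)$ to each stage and edge. Define

$$
\|d_t\|:=\max_e|d_t(e)|,\qquad M(d):=\max_{\text{paths}}\ \sum_{t<T}\gamma^td_t(e_t).
$$

We measure the size of the deviations by $\Lambda(\beta):=\max_t(\mathbb E\|\delta^\beta_t\|^2)^{1/2}$. After the PO penalties are telescoped, the PO and WTCA objectives are

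$$
F_{\rm PO}(\beta)=\hat V_{0,\beta}(s_0)+\mathbb E\,M(\delta^\beta),\qquad
F_{\rm WTCA}(\beta)=\hat V_{0,\beta}(s_0)+\sum_{t<T}\gamma^t\,\mathbb E\max_e\delta_t^\beta(e).
$$

The maximum at $t=0$ is over edges leaving $x_0$. For each objective $F_\bullet$, let $U_\bullet:=\inf_{\beta\in\Omega}F_\bullet(\beta)$. Weak duality gives $F_{\rm PO}(\beta)\ge V^*$ for every $\beta$ (Brown et al. 2010).

## 3. Bound Tightness Under Limited Temporal Coupling

We define the competing formulations in §3.1, construct SWA in §3.2, and show in §3.3 that its rates are optimal.

### 3.1. Architectures and Their Price

Some restriction on how a formulation uses the data is necessary. Otherwise, the constant $V^*$ would count as an exact objective with no coupling. We require the objective to be assembled from the Bellman deviations, as PO and WTCA are.

**Definition 2 (Architecture).** An *architecture of width $k$* is a finite sum

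$$
\Phi(d)=\sum_j\varphi_j(d_{C_j}),\qquad |C_j|\le k,
$$

where $C_j$ is a set of stages, $d_{C_j}=(d_t)_{t\in C_j}$, and $\varphi_j$ is real valued and convex. Its objective is

$$
F_\Phi(\beta):=\hat V_{0,\beta}(s_0)+\mathbb E\,\Phi(\delta^\beta).
$$

It is *valid* if $F_\Phi(\beta)\ge V^*$ for every instance on $(G,T,\gamma)$ and every $\beta$.

The sets $C_j$ may overlap and need not be intervals. The number of components is unrestricted. Each component is convex in $\beta$ and involves at most $2k$ weight blocks, so a fixed $k$ gives weak coupling in the sense of Soheili et al. (2026). WTCA has width $1$, and PO has width $T$.

**Proposition 1.** An architecture is valid if and only if $\Phi\ge M$. Hence $U_\Phi\ge U_{\rm PO}$ for every valid architecture.

PO is thus the best valid architecture, which makes it the natural benchmark. We define the *price of width $k$* as

$$
\Pi_k:=\inf_{\Phi}\ \sup_{\text{instances}}\ (U_\Phi-U_{\rm PO}).
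$$

The infimum is over valid architectures of width $k$. To fix the scale, the supremum is over instances that have a PO-optimal $\beta$ with $\Lambda(\beta)\le1$.

### 3.2. A Sampled-Window Approximation

Divide the stages into consecutive windows $W_0,W_1,\dots$ of length $\ell$, the last possibly shorter. Put

$$
H_j:=\sum_{t\in W_j}\gamma^t,\qquad p_j:=H_j/H.
$$

Draw $J_1,\dots,J_m$ independently from $p$, and set $\omega_j:=|\{i:J_i=j\}|/(mp_j)$. Let $\omega d$ be the table obtained by multiplying $d_t$ by $\omega_j$ for $t\in W_j$. SWA is the architecture

$$
\Phi_{\ell,m}(d):=\mathbb E_\omega\,M(\omega d).
$$

Each draw defines a convex function of at most $\ell m$ stages. In that function, one path must serve all the sampled windows, but it earns nothing between them. An irreversible action taken in one window therefore remains binding in later windows. We write $F_{\ell,m}$ and $U_{\ell,m}$ for the resulting objective and bound.

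**Proposition 2.**

(a) For all $\ell$ and $m$, we have $F_{\rm PO}\le F_{\ell,m}\le F_{\rm WTCA}$.

(b) Let $k\le H$. Choose $(\ell,m)=(k,1)$ if $G$ is reversible, $(1,k)$ if it is irreversible, and $(\lfloor k^{1/3}\rfloor,\lfloor k^{1/3}\rfloor^2)$ if it is mixed. Then, for every instance and every $\beta$,

$$
F_{\ell,m}(\beta)\le F_{\rm PO}(\beta)+48n^2\Lambda(\beta)\,Hk^{-\alpha}.
$$

(c) If $G$ is degenerate and $\ell\ge n$, then $F_{\ell,1}=F_{\rm PO}$.

There are two sources of loss. Within a class, the path can change state for free between windows, which gains order $H/\ell$. Across classes, it can adapt its irreversible choices to sampling noise, which gains order $H/\sqrt m$. Mixed graphs suffer from both. Balancing them subject to $\ell m\le k$ gives the exponent $1/3$.

### 3.3. Lower Bounds for All Architectures

One might hope to avoid this balance, for example by using many short windows to reduce sampling noise and a few long ones to account for switching costs. The next result shows that no architecture can do so. Throughout, $c_0=10^{-4}$ and $c_1=2^{27}$. These constants have not been optimized.

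**Proposition 3.** Let $G$ be nondegenerate and $H\ge c_1n^2k$.

(a) There is an instance with rewards in $[-1,1]$, in which $\beta=0$ is PO-optimal, such that every valid architecture of width $k$ satisfies

$$
U_\Phi\ge U_{\rm PO}+c_0Hk^{-\alpha}.\tag{1}
$$

(b) Let $w_1$ be uniform on $[0,1]$, and let $w_t=w_1$ for $t\ge1$. For any finite family of basis functions, there are rewards in $[-1,1]$ such that (1) holds for every valid architecture of width $k$. If $x_0$ has a loop, then $U_{\rm PO}=V^*$ on this instance.

(c) If $G$ is irreversible or mixed, there is an instance as in (a) on which $U_\Phi\ge U_{\rm PO}+c_0H$ for every valid architecture whose sets $C_j$ each lie within $k$ consecutive stages.

The instance in (a) is fixed before the architecture, so tuning a valid architecture to the instance does not help. Part (b) shows that enlarging a basis chosen before the rewards does not remove the loss either. Propositions 2 and 3 give the main result.

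**Theorem 1.** If $G$ is nondegenerate and $H\ge c_1n^2k$, then

$$
c_0\,Hk^{-\alpha}\ \le\ \Pi_k\ \le\ 48n^2\,Hk^{-\alpha},
$$

where $\alpha$ equals $1$, $1/2$, or $1/3$ according as $G$ is reversible, irreversible, or mixed. If $G$ is degenerate, then $\Pi_k=0$ for $k\ge n$.

## 4. Implications for Model Selection

### 4.1. Amplification of Approximation Error

The scale $\Lambda$ need not be small for an accurate basis, because suboptimal actions have negative deviations. For irreversible graphs, we can replace it by the best approximation error

$$
\epsilon^*:=\inf_{\beta\in\Omega}\max_t\Big(\mathbb E\max_x\big|\hat V_{t,\beta}(x,w_t)-V_t^*(x,w_t)\big|^2\Big)^{1/2}.
$$

**Theorem 2.** Let $G$ be irreversible.

(a) For every instance and every $k\le H$,

$$
U_{\rm PO}-V^*\le4n\,\epsilon^*\sqrt H,\qquad U_{1,k}-V^*\le36n\,\epsilon^*\frac{H}{\sqrt k}.
$$

(b) If $H\ge c_1n^2k$, there is an instance with $\epsilon^*\le1$ on which every valid architecture of width $k$ satisfies $U_\Phi-V^*\ge c_0H/\sqrt k$.

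The first inequality in (a) is the familiar martingale estimate, included for comparison. Theorem 2 shows that error amplification linear in $H$ is unavoidable at any fixed width. Matching the order of the PO guarantee requires $k=\Omega(H)$.

### 4.2. Parallel Computation

SWA retains the decomposition that makes WTCA attractive. Suppose that $\|\phi_t\|_2\le1$ and that $\Omega=\prod_t\Omega_t$, where each $\Omega_t$ lies in the ball of radius $R$ about the origin. The following is the stochastic subgradient method (Nemirovski et al. 2009) in a discounted norm.

**Algorithm 1.** Set $\beta^1=0$ and $P=\lceil T/(\ell m)\rceil$. For $i=1,\dots,K$:

1. Draw an exogenous trajectory and $P$ independent copies of $\omega$.
2. For each copy, in parallel, compute a subgradient of $\beta\mapsto\hat V_{0,\beta}(s_0)+M(\omega\delta^\beta)$ at $\beta^i$ from a maximizing path. Let $g$ be their average.
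3. Set $\beta_t^{i+1}=\operatorname{proj}_{\Omega_t}\big(\beta_t^i-R(10K)^{-1/2}\gamma^{-t}g_t\big)$ for every $t$.

Return $\bar\beta=K^{-1}\sum_{i\le K}\beta^i$.

**Proposition 4.** Algorithm 1 satisfies

$$
\mathbb E F_{\rm PO}(\bar\beta)\le\mathbb E F_{\ell,m}(\bar\beta)\le U_{\ell,m}+RH\sqrt{10/K}.
$$

Each task in Step 2 is a longest-path problem with $O(\ell m)$ layers of $n$ states.

Suppose that $\Lambda\le1$ at a PO optimum and that $H$ is large. A bound within $\eta H$ of $U_{\rm PO}$ then requires $O(R^2/\eta^2)$ iterations and width $O(\eta^{-1/\alpha})$ for fixed $G$. Neither quantity depends on $T$ or $\gamma$. The number of tasks, and the work of simulating trajectories and adding the outputs, still grow with $T$.

### 4.3. Bermudan Options and Ethanol Production

The two applications of Soheili et al. (2026) have different types. A Bermudan option has an active state and an absorbing exercised state, with any knock-out indicator placed in the exogenous state. Its graph is irreversible, so a worst-case loss of $\eta$ per stage requires width of order $\eta^{-2}$.

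In the ethanol plant, the operating and mothballed modes communicate, and abandonment is absorbing. The forced final abandonment can be encoded in the last reward. This graph is mixed, and the required width has order $\eta^{-3}$. Removing abandonment lowers the order to $\eta^{-1}$, and removing mothballing lowers it to $\eta^{-2}$. The two options together are harder to decouple than either one alone.

## 5. Conclusion

Weak temporal coupling has an unavoidable price, and the class structure of the endogenous graph determines its order. Sampled windows attain that order in every case. When some decisions are irreversible, distant stages must be coupled.

The lower bounds are worst-case statements about the value $U_\Phi$ that a formulation certifies. They do not apply to the PO objective evaluated afterward at the fitted weights, which is a fully coupled calculation. They therefore do not conflict with the experiments of Soheili et al. (2026). They are also not lower bounds on running time, since the inner problem of PO is itself a longest-path problem solvable in time linear in $T$. Nonconvex components and stage-dependent graphs remain open.

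---

# Electronic Companion

Section EC.1 collects standard facts. Sections EC.2 and EC.3 prove Propositions 1–3 and Theorem 1. Sections EC.4 and EC.5 prove Theorem 2 and Proposition 4.

## EC.1. Notation and Standard Facts

Put $N:=n^2$. A *sign* is a uniform random variable on $\{-1,1\}$. Maxima over $I$ range over intervals, including the empty interval.

**(F1)** In a strongly connected aperiodic graph with $r$ vertices, any two vertices are joined by walks of every length at least $(r-1)^2+1$ (Wielandt 1950). Hence, if a recurrent state is reachable from $x$, it is reachable from $x$ by walks of every length at least $N$.

**(F2)** A path never returns to a class it has left. Its stages in each class form an interval, and at most $n-1$ of its edges join different classes.

**(F3)** For square-integrable martingale differences $X_i$, Doob's inequality gives

$$
\mathbb E\max_r\Big|\sum_{i\le r}X_i\Big|\le2\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}.
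$$

For the maximum over intervals, the constant is $4$.

**(F4)** Let $f$ be an integrable vector-valued function on $[0,1]$, and let $(q_i)$ be a finite probability vector. There is a measurable partition $(A_i)$ such that $A_i$ has measure $q_i$ and $\int_{A_i}f=q_i\int_0^1f$ (Dvoretzky et al. 1951).

**(F5)** Write $Y'\preceq Y$ if $\mathbb E\varphi(Y')\le\mathbb E\varphi(Y)$ for all convex $\varphi$. This order on distributions is preserved by affine maps, mixtures, and concatenation of independent vectors. We have $\mathbb E[Y\mid\mathcal G]\preceq Y$. If $\mathbb EY=0$ and $0\le\lambda\le1$, then $\lambda Y\preceq Y$.

## EC.2. Upper Bounds

**Proof of Proposition 1.** If $\Phi\ge M$, then $F_\Phi\ge F_{\rm PO}\ge V^*$. Conversely, take deterministic rewards $d$ and $\beta=0$. Validity gives $\Phi(d)\ge V^*=M(d)$. ∎

**Lemma EC.1.** Let $d$ be a random table with $\mathbb E\|d_t\|^2\le\Lambda^2$ for all $t$. Put $\mathcal L:=\mathbb E[\Phi_{\ell,m}(d)-M(d)]$.

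(i) If $G$ has one recurrent class and $m=1$, then $\mathcal L\le2N\Lambda H/\ell$.

(ii) For every $G$,

$$
\mathcal L\le\frac{16n\Lambda H}{\sqrt m}+4N\Lambda\Big(1+\frac H\ell\Big).
$$

The second term can be omitted if every class is a single state.

**Proof.** For $j\ge1$, we have $\gamma^{j\ell}\le H_{j-1}/\ell$. Summing over windows gives

$$
\sum_{j\ge1}\gamma^{j\ell}\le H/\ell.\tag{EC.1}
$$

*Part (i).* Positive homogeneity gives $\Phi_{\ell,1}(d)=\sum_jM(d\mathbf 1_{W_j})$. Let $\pi^j$ be a maximizing path for the $j$th term. The recurrent class is reachable from every state, so it cannot be left. Every path is in this class from stage $n$ onward.

Construct one path as follows. On $W_0$, follow $\pi^0$. On a later window with more than $N$ stages, use the first $N$ stages to join $\pi^j$, which is possible by (F1), and then follow $\pi^j$. On the other windows, move arbitrarily.

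Relative to $\Phi_{\ell,1}(d)$, this path loses at most $2\gamma^t\|d_t\|$ at each of the first $N$ stages of each window $j\ge1$, and nothing elsewhere. Taking expectations and using (EC.1) proves (i).

*Part (ii), sampling error.* Fix $d$ and put $b_j:=\sum_{t\in W_j}\gamma^t\|d_t\|$. For a vector $g$ that does not depend on $\omega$ and satisfies $|g_j|\le b_j$, define

$$
\operatorname{Dev}(g):=\max_I\Big|\sum_{j\in I}(\omega_j-1)g_j\Big|.
$$

With $X_i:=g_{J_i}/p_{J_i}$, we have $\sum_{j\le r}\omega_jg_j=m^{-1}\sum_iX_i\mathbf 1\{J_i\le r\}$, whose mean is $\sum_{j\le r}g_j$. An interval is a difference of two prefixes. Symmetrization with independent signs $\varepsilon_i$ therefore gives

$$
\mathbb E_\omega\operatorname{Dev}(g)\le\frac4m\,\mathbb E\max_r\Big|\sum_i\varepsilon_iX_i\mathbf 1\{J_i\le r\}\Big|
\le\frac8m\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}
\le\frac8{\sqrt m}\Big(\sum_j\frac{b_j^2}{p_j}\Big)^{1/2}.
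$$

For the middle inequality, condition on the $J_i$, sort them, and apply (F3). Minkowski's inequality gives $\mathbb Eb_j^2\le\Lambda^2H_j^2$. Averaging over $d$, we obtain

$$
\mathbb E\operatorname{Dev}(g)\le8\Lambda H/\sqrt m.\tag{EC.2}
$$

*Part (ii), removing the weights.* For a recurrent class $Q$, let $g_j(Q)$ be the largest discounted $d$-weight over $W_j$ of a walk inside $Q$, with free endpoints. Then $|g_j(Q)|\le b_j$.

Let $\pi$ attain $M(\omega d)$. Call $W_j$ a *$Q$-window* if all edges of $\pi$ in $W_j$ lie inside $Q$. By (F2), the $Q$-windows form an interval, and at most $n-1$ windows are not $Q$-windows for any $Q$.

Set $v_j=g_j(Q)$ on $Q$-windows. On the other windows, let $v_j$ be the discounted $d$-weight of $\pi$. Since $\omega\ge0$,

$$
M(\omega d)\le\sum_j\omega_jv_j\le\sum_jv_j+\sum_Q\operatorname{Dev}(g(Q))+(n-1)\operatorname{Dev}(b).\tag{EC.3}
$$

By (EC.2), the deviation terms have total expectation at most $16n\Lambda H/\sqrt m$.

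*Part (ii), repairing the path.* Let $\partial W_j$ consist of the first $N$ and last $N$ stages of $W_j$, or all of $W_j$ if $|W_j|\le2N$. In each $Q$-window longer than $2N$, replace $\pi$ by the walk attaining $g_j(Q)$ outside $\partial W_j$. Use (F1) on $\partial W_j$ to keep the endpoints of $\pi$. Leave the other windows unchanged. The result is a path, so

$$
\sum_jv_j\le M(d)+2\sum_j\sum_{t\in\partial W_j}\gamma^t\|d_t\|.
$$

By (EC.1), the last term has expectation at most $4N\Lambda(1+H/\ell)$. If every class is a single state, the maximizing walks already have the required endpoints, and $\sum_jv_j\le M(d)$. Combining these bounds with (EC.3) proves (ii). ∎

**Proof of Proposition 2.** Since $\mathbb E\omega_j=1$ and $M$ is convex, $\Phi_{\ell,m}\ge M$. Since $\omega\ge0$, we may bound each edge of a path by the maximum at its stage and then average over $\omega$. This gives $F_{\ell,m}\le F_{\rm WTCA}$ and proves (a).

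For (b), apply Lemma EC.1 to $d=\delta^\beta$. The loss is at most $2N\Lambda H/k$ in the reversible case and $16n\Lambda H/\sqrt k$ in the irreversible case. In the mixed case, $k^{1/3}/2\le\ell\le H$, so the loss is at most

$$
(16n+8N)\Lambda H/\ell\le48n^2\Lambda Hk^{-1/3}.
$$

For (c), all paths occupy the same state from stage $n$ onward. The paths $\pi^j$ in the proof of Lemma EC.1(i) can therefore be concatenated without loss. ∎

## EC.3. Lower Bounds

We construct two random tables, $D$ and $D'$. On every small set of stages, $D'$ is smaller in the convex order. Over the whole horizon, however, $D'$ has the larger expected longest path.

### EC.3.1. Two Comparison Lemmas

**Lemma EC.2.** Let $D$ and $D'$ be random tables with finitely many values. Let $\Phi$ be valid, with $D'_{C_j}\preceq D_{C_j}$ for every $j$. Consider an instance whose reward table is $D$. Suppose that every $\phi_t(x,w_t)$ and every $\mathbb E[\phi_t(x,w_t)\mid w_{t-1}]$ has a nonrandom conditional mean given $D$. Then

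$$
U_\Phi\ge\mathbb EM(D'),\qquad U_{\rm PO}\le F_{\rm PO}(0)=\mathbb EM(D).
$$

**Proof.** Fix $\beta$. Put $\bar v_t(x):=\mathbb E\hat V_{t,\beta}(x,w_t)$ and $c_t(x,a):=\gamma\bar v_{t+1}(h(x,a))-\bar v_t(x)$. Then $\mathbb E[\delta^\beta\mid D]=D+c$. Along every path, the discounted sum of $c$ telescopes to $-\hat V_{0,\beta}(s_0)$.

Apply Jensen's inequality, then the convex order in each component, and then Proposition 1:

$$
\mathbb E\Phi(\delta^\beta)\ge\mathbb E\Phi(D+c)\ge\mathbb E\Phi(D'+c)\ge\mathbb EM(D'+c)=\mathbb EM(D')-\hat V_{0,\beta}(s_0).
$$

This proves the first claim. The second follows from $\delta^0=D$. ∎

An *$\ell$-alternating sequence* is a sequence $z_t=(Z_{t+1}-Z_t)/2$, where $Z$ starts from a sign and flips independently with probability $1/(2\ell)$ at each step. Each $z_t$ has mean zero. The sum of $z$ over any interval lies in $[-1,1]$.

**Lemma EC.3.** Let $\tau$ be a sign.

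(i) If $\mathbb EY=0$, $|g|\le1$, and $\mathbb Eg=0$, then $\tau\,\mathbb E[gY]\preceq Y$.

(ii) If $Y$ consists of at most $m$ independent signs and $0\le\theta\le(3m)^{-1/2}$, then $\tau\theta\mathbf 1\preceq Y$.

(iii) If $z$ is $\ell$-alternating and $|C|\le\ell$, there is a function $g$ of $z$ such that $|g|\le1$, $\mathbb Eg=0$, and $\mathbb E[gz_t]=1/(4\ell)$ for all $t\in C$.

**Proof.** (i) Both $1+g$ and $1-g$ are probability densities. With $v=\mathbb E[gY]$, Jensen's inequality gives

$$
\mathbb E\varphi(Y)=\tfrac12\mathbb E[(1+g)\varphi(Y)]+\tfrac12\mathbb E[(1-g)\varphi(Y)]\ge\tfrac12\varphi(v)+\tfrac12\varphi(-v).
$$

(ii) Let $X$ be the sum of the $r\le m$ signs. Since $\mathbb EX^2=r$ and $\mathbb EX^4\le3r^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{r/3}$. By symmetry,

$$
\mathbb E[Y_i\operatorname{sgn}X]=\mathbb E|X|/r\ge(3m)^{-1/2}.
$$

Apply (i) to a suitable multiple of $\operatorname{sgn}X$.

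(iii) Let $g_0=\sum_{t\in C}z_t$ if exactly one of these terms is nonzero, and let $g_0=0$ otherwise. By symmetry, $\mathbb Eg_0=0$. For every $t\in C$,

$$
\mathbb E[g_0z_t]=\frac1{2\ell}\Big(1-\frac1{2\ell}\Big)^{|C|-1}\ge\frac1{4\ell}.
$$

Scale $g_0$ down to obtain equality. ∎

### EC.3.2. Embedding Payoff Sequences in the Graph

Each construction below specifies a block length $L\le128Nk$. Let $S$ be the largest multiple of $L$ with $N+S\le H/2$. Since $H\ge2^{27}Nk$,

$$
S\ge H/4\ge2^{25}Nk.\tag{EC.4}
$$

Call the stages $N,\dots,N+S-1$ *active*, and divide them into blocks of length $L$. Since $1-\gamma\le1/H$, each active stage satisfies $\gamma^t\ge1-t/H\ge1/2$.

A *track* is a walk that circles a cycle during the active stages. Choose a largest recurrent class $Q$. We use up to three tracks.

- The track $\pi^+$ circles a simple cycle of $Q$, chosen to have length at least two if $|Q|\ge2$.
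- If $|Q|\ge2$, the track $\pi^-$ circles the same cycle one step ahead of $\pi^+$.
- If there is another recurrent class, the track $\pi^0$ circles a cycle in that class.

Distinct tracks never occupy the same state at the same stage. By (F1), a path can join any track at stage $N$. It can also move from any state of $Q$ onto $\pi^+$ or $\pi^-$ in $N$ stages.

At each active stage, give every track in use a payoff in $[-1,1]$. Let $\rho_t(x)$ be the payoff of the track in use at $x$, or zero if there is none. Set

$$
u_t(x,a):=\rho_t(x)-2\cdot\mathbf 1\{(x,a)\text{ is not the stage-}t\text{ edge of a track in use}\}.
$$

Thus a track edge earns its payoff, and every other edge earns an amount in $[-3,-1]$. Put $D_t=\gamma^{-t}u_t/6$ on active stages and $D_t=0$ elsewhere. Then $\|D_t\|\le1$.

The payoffs at stage $t$ will be affine functions of a scalar $y_t$. Write $\operatorname{val}(y):=6M(D)$ for the largest total of $u$ along a path. A second sequence $y'$ defines $D'$ in the same way. If $y'_C\preceq y_C$, then $D'_C\preceq D_C$. Inactive stages can be ignored in this comparison. Define

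$$
\Gamma:=\mathbb E\operatorname{val}(y')-\mathbb E\operatorname{val}(y).
$$

We will use the following observation twice.

**(O)** Suppose that $\pi^\pm$ pay $\pm z_t$ on an interval, where $z$ is alternating. Then a path whose states at these stages lie in $Q$ earns at most $1$ on the interval. Indeed, each uninterrupted run on a track earns at most $1$. Any two runs are separated by at least one off-track edge, which earns at most $-1$.

### EC.3.3. The Three Constructions

**Reversible graphs.** Take $L=1$, and let $\pi^\pm$ pay $\pm y_t$. Let $y$ be $k$-alternating, and let $y'\equiv\tau/(4k)$ for a sign $\tau$.

Parts (i) and (iii) of Lemma EC.3 give $y'_C\preceq y_C$ whenever $|C|\le k$. By (O), $\operatorname{val}(y)\le1$. Following the track with sign $\tau$ gives $\operatorname{val}(y')\ge S/(4k)$. By (EC.4),

$$
\Gamma\ge S/(8k).\tag{EC.5}
$$

**Graphs with at least two recurrent classes.** Let $(L,m)$ be either $(1,k)$ or $(k,2)$. Use only $\pi^+$, which pays $y_t$, and $\pi^0$, which pays zero. Let $y$ be constant on each block and equal to an independent sign there. Let $y'\equiv\tau/\sqrt{3m}$.

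By Lemma EC.3(ii), $y'_C\preceq y_C$ whenever $C$ meets at most $m$ blocks. For $(L,m)=(1,k)$, this covers all sets of at most $k$ stages. For $(L,m)=(k,2)$, it covers all sets that lie within $k$ consecutive stages.

A path earns at most $y_t$ when its state is in $Q$, and at most zero otherwise. By (F2), $\operatorname{val}(y)\le\max_I\sum_{t\in I}y_t$. Prefix sums of $y$ attain their extremes at block boundaries, so (F3) gives

$$
\mathbb E\max_I\Big|\sum_{t\in I}y_t\Big|\le4\sqrt{SL}.\tag{EC.6}
$$

Under $y'$, follow $\pi^+$ if $\tau=1$ and $\pi^0$ otherwise. This gives $\mathbb E\operatorname{val}(y')\ge S/(2\sqrt{3m})$. Since $S\ge768mL$ by (EC.4),

$$
\Gamma\ge\frac{S}{4\sqrt{3m}}.\tag{EC.7}
$$

**Mixed graphs.** Set

$$
\ell=\lceil k^{1/3}\rceil,\qquad\theta=\frac1{8\ell},\qquad L=64N\ell=\frac{8N}{\theta}.
$$

Let $\pi^\pm$ pay $\pm y_t$, and let $\pi^0$ pay $1/2$. For each block $j$, draw a sign $\sigma_j$, a uniform bit $\xi_j\in\{0,1\}$, and an $\ell$-alternating sequence $z^j$. Draw one further sign $\tau$. All draws are independent. For $t$ in block $j$, define

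$$
y_t=\xi_j\sigma_j+(1-\xi_j)z_t^j,\qquad y_t'=\sigma_j\big(\tfrac12+\tau\theta\big).
$$

*Convex order.* Fix $C$ with $|C|\le k$. Call a block *light* if it contains at most $\ell$ stages of $C$, and *heavy* otherwise. There are at most $k/\ell\le\ell^2$ heavy blocks. We pass from $y_C$ to $y'_C$ in three steps, each of which decreases the distribution in the convex order.

1. In a light block, take $g$ from Lemma EC.3(iii), and put $\tilde g=\xi_j\sigma_j+(1-\xi_j)g(z^j)$. Then $|\tilde g|\le1$ and $\mathbb E\tilde g=0$. Also, $\mathbb E[\tilde gy_t]=\frac12+\theta$ for each $t\in C$ in the block. By Lemma EC.3(i), we may replace these entries by $\sigma_j(\frac12+\theta)$. In a heavy block, conditioning on $(\xi_j,\sigma_j)$ replaces the entries by $\xi_j\sigma_j$. The blocks are independent, so all these replacements can be made together.

2. Condition on all the $\sigma_j$. The heavy entries are affine functions of at most $\ell^2$ independent signs $2\xi_j-1$. Since $2\theta\le(3\ell^2)^{-1/2}$, Lemma EC.3(ii) replaces all these signs by $2\theta\tau$. The heavy entries become $\sigma_j(\frac12+\tau\theta)$.

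3. Condition on $\tau$ and on the signs of the heavy blocks. The light entries form a centered vector. Multiply it by $(\frac12+\tau\theta)/(\frac12+\theta)\in(0,1]$, which is permitted by (F5).

The result has the distribution of $y'_C$. Hence $y'_C\preceq y_C$.

*Value of $y$.* Fix a path, and let $I$ be the interval of active stages at which its state is in $Q$. Outside $I$, it earns at most $1/2$ per stage. Inside $I$, it earns at most $1$ per stage in blocks with $\xi_j=1$. By (O), it earns at most $1$ in total on the part of $I$ in each block with $\xi_j=0$. Writing $j(t)$ for the block of $t$, we get

$$
\operatorname{val}(y)\le\frac S2+\frac SL+\max_I\sum_{t\in I}\big(\xi_{j(t)}-\tfrac12\big).
$$

By (EC.6), the last term has expectation at most $2\sqrt{SL}$. Since $\ell^3\le8k$, (EC.4) gives $S\ge2^{22}N\ell^3=1024L/\theta^2$. Hence $2\sqrt{SL}\le S\theta/16$. Also, $S/L\le S\theta/8$. Therefore

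$$
\mathbb E\operatorname{val}(y)\le S/2+3S\theta/16.
$$

*Value of $y'$.* If $\tau=-1$, follow $\pi^0$ and earn $S/2$. If $\tau=1$, use the first $N$ stages of block $j$ to join the track with sign $\sigma_j$, and then follow it. Each stage spent joining loses at most $4$. This path earns at least

$$
S(\tfrac12+\theta)-4NS/L=S/2+S\theta/2.
$$

Thus $\mathbb E\operatorname{val}(y')\ge S/2+S\theta/4$, and

$$
\Gamma\ge\frac{S\theta}{16}\ge\frac{S}{256\,k^{1/3}}.\tag{EC.8}
$$

### EC.3.4. Proofs of Proposition 3 and Theorem 1

**Proof of Proposition 3.** We have $\mathbb EM(D')-\mathbb EM(D)=\Gamma/6$ and $S\ge H/4$. This difference is at least $c_0Hk^{-\alpha}$ by (EC.5), by (EC.7) with $m=k$, or by (EC.8), according to the graph type. For part (c), it is at least $c_0H$ by (EC.7) with $m=2$. It remains to realize $D$ in an instance that satisfies Lemma EC.2.

For (a) and (c), let $w_t=(D_0,\dots,D_t)$ and $r_t=D_t$. Use the indicators of the endogenous states as basis functions, and let $\Omega=\mathbb R^{nT}$. The basis is nonrandom, so Lemma EC.2 applies. In the notation of its proof, $\delta^\beta=D+c$. Hence $F_{\rm PO}$ is constant, and $\beta=0$ is optimal.

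For (b), apply (F4) to the vector of all basis functions at all stages and endogenous states. We obtain $D$ as a function of $w_1$, with the required distribution, such that every basis function has a nonrandom conditional mean given $D$. The conditional expectation $\mathbb E[\phi_t\mid w_{t-1}]$ is constant for $t=1$ and equals $\phi_t$ for $t\ge2$. Hence Lemma EC.2 applies.

Finally, suppose that $x_0$ has a loop. A policy can take this loop, observe $w_1$, and still reach any state at stage $N$. Rewards vanish before stage $N$, so the policy can earn $M(D)$ on every trajectory. Thus $V^*\ge\mathbb EM(D)\ge U_{\rm PO}\ge V^*$. ∎

**Proof of Theorem 1.** For the upper bounds, apply Proposition 2 at a PO-optimal $\beta$ with $\Lambda(\beta)\le1$. For the lower bound, the instance of Proposition 3(a) has $\Lambda(0)\le1$, so it is included in the definition of $\Pi_k$. ∎

## EC.4. Approximation Error

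**Proof of Theorem 2.** (a) Fix $\beta\in\Omega$. Put $\Delta_t=\hat V_{t,\beta}-V_t^*$, with $\Delta_T=0$, and let $\epsilon^2=\max_t\mathbb E\max_x\Delta_t(x,w_t)^2$. The Bellman inequality for $V^*_t$ gives $\delta^\beta\le d$, where

$$
d_t(x,a):=\gamma\,\mathbb E[\Delta_{t+1}(h(x,a),w_{t+1})\mid w_t]-\Delta_t(x,w_t).
$$

Moreover, $\mathbb E\|d_t\|^2\le4\epsilon^2$. For each fixed $x$, the variables

$$
\zeta_t(x):=\mathbb E[\Delta_t(x,w_t)\mid w_{t-1}]-\Delta_t(x,w_t)
$$

are martingale differences with second moments at most $\epsilon^2$. Along any path,

$$
\sum_t\gamma^td_t(e_t)=-\Delta_0(s_0)+\sum_{t\ge1}\gamma^t\zeta_t(x_t).
$$

In an irreversible graph, the visits to each state form an interval. Applying (F3) to each state gives

$$
\hat V_{0,\beta}(s_0)+\mathbb EM(d)\le V^*+4n\epsilon\sqrt H.
$$

Both $M$ and $\Phi_{1,k}$ are nondecreasing in the table. Hence $F_{\rm PO}(\beta)\le V^*+4n\epsilon\sqrt H$. Applying Lemma EC.1(ii) to $d$ and using $k\le H$ gives

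$$
F_{1,k}(\beta)-V^*\le4n\epsilon\sqrt H+32n\epsilon H/\sqrt k\le36n\epsilon H/\sqrt k.
$$

Take the infimum over $\beta$.

(b) Use the second construction of §EC.3.3 with $(L,m)=(1,k)$, the indicator basis, and $\Omega=\mathbb R^{nT}$. Let $w_t=y_t$ on active stages and $w_t=0$ otherwise. Lemma EC.2 and (EC.7) give

$$
U_\Phi\ge U_{\rm PO}+c_0H/\sqrt k\ge V^*+c_0H/\sqrt k.
$$

The $w_t$ are independent, so all continuation values are nonrandom. Since $|r_t|\le1$, the function $V_t^*(x,w_t)$ is within $1$ of $\max_a\gamma\,\mathbb EV_{t+1}^*(h(x,a),w_{t+1})$. The latter depends only on $x$ and lies in the span of the basis. Thus $\epsilon^*\le1$. ∎

## EC.5. Convergence of Algorithm 1

**Proof of Proposition 4.** The first inequality follows from Proposition 2(a). Let $\bar\omega_t$ be the average, over the $P$ copies, of the weight of the window containing $t$. Put $\bar\omega_{-1}=1$.

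The block $\beta_t$ enters only $\delta_{t-1}^\beta$ and $\delta_t^\beta$, with $\hat V_{0,\beta}$ replacing the former when $t=0$. Since $\|\phi_t\|_2\le1$, we have $\|g_t\|_2\le\gamma^t(\bar\omega_{t-1}+\bar\omega_t)$. For $t\in W_j$, the binomial variance gives $\mathbb E\bar\omega_t^2\le1+1/(Pmp_j)$. Since $Pm\ge\lceil T/\ell\rceil$,

$$
\mathbb E\sum_t\gamma^{-t}\|g_t\|_2^2\le2+4\sum_t\gamma^t\,\mathbb E\bar\omega_t^2\le2+4H\Big(1+\frac{\lceil T/\ell\rceil}{Pm}\Big)\le10H.
$$

Put $\|\beta\|_\gamma^2=\sum_t\gamma^t\|\beta_t\|_2^2$ and $\nu=R/\sqrt{10K}$. For any $\beta\in\Omega$, nonexpansiveness of the projections gives

$$
\|\beta^{i+1}-\beta\|_\gamma^2\le\|\beta^i-\beta\|_\gamma^2-2\nu\langle g,\beta^i-\beta\rangle+\nu^2\sum_t\gamma^{-t}\|g_t\|_2^2.
$$

The conditional mean of $g$ is a subgradient of $F_{\ell,m}$ at $\beta^i$, and $\|\beta^1-\beta\|_\gamma^2\le R^2H$. Taking expectations, summing over $i$, and using convexity gives

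$$
\mathbb EF_{\ell,m}(\bar\beta)-F_{\ell,m}(\beta)\le\frac{R^2H}{2\nu K}+5\nu H=RH\sqrt{10/K}.
$$

For the last claim, at most $\ell m$ stages have nonzero weight. Each gap between them can be replaced by one layer that records which pairs of states are joined by a walk of the gap's length. Every walk of length at least $n$ visits a recurrent state. By (F1), this layer is therefore the same for all gaps of length at least $N+n$, so the layers can be tabulated once for the graph $G$. ∎
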